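\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Cc}{C^{\circ}}
\newcommand{\ack}{\texttt{ACK}}
\newcommand{\acknack}{\texttt{ACK/NACK}}

\begin{document}

\title{The Largest Gain from ACK/NACK Feedback in Certified Average Consensus with Short Packets Is Nearly Linear in the Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much ACK/NACK feedback can accelerate average consensus over strongly connected directed networks in which each node broadcasts one $B$-bit packet per slot and links erase packets independently. Speed is the asymptotic number of bits of accuracy gained per slot, optimized over all algorithms. An algorithm is \emph{certified} if its nodes may abstain with vanishing probability, but never announce an estimate outside the promised accuracy. For certified algorithms and $B=n^{o(1)}$, we prove that the largest gain from error-free acknowledgments, over networks with at most $n$ nodes, is a factor $n^{1-o(1)}$. It is attained on layered networks with many weak links, by a mass-preserving retransmission scheme with one-bit packets. The main step is a converse for certified algorithms without feedback, which allows arbitrary coding, unlimited memory, and interaction through the network. For algorithms that may err with vanishing probability, and the same packet lengths, we prove that the largest gain lies between $n^{1/2-o(1)}$ and $2n$. Finally, if each acknowledgment bit is flipped independently with probability $\eta\in(0,1/2]$, the gain is at most $1/\eta$ on every network.
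\end{abstract}

\section{Introduction}\label{sec:introduction}

In \emph{average consensus}, the nodes of a network compute the mean of their initial values by local exchanges. On directed graphs the standard method is push-sum, or ratio consensus \cite{kempe}. Its correctness rests on conservation of mass: whatever a sender gives up must be added at its receivers.

Packet losses break this accounting, and two remedies are in use. Running sums \cite{runningsums} restore the exact average without feedback. The HARQ ratio consensus algorithm of Makridis, Hadjicostis, and Charalambous \cite{source} instead uses error-free \acknack{} signals, which tell a sender what mass was delivered and what mass it must take back. The simulations in \cite{source} show faster convergence than running sums over poor channels. Such comparisons concern particular algorithms, as do exact rate formulas for ratio consensus \cite{gerencser}. They do not tell us whether a better algorithm could do equally well without acknowledgments.

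The information-theoretic bounds of Ayaso, Shah, and Dahleh \cite{ayaso} and of Xu and Raginsky \cite{xu} apply to all algorithms, but they concern point-to-point channels. Zhou and Sun \cite{zhousun} study the rate at which all nodes can compute a sum over noiseless links, using cuts and spanning trees. For broadcast links with erasures, Dana \emph{et al.} \cite{dana} showed that multicast attains the cut-set bound without feedback when the destinations know all erasure locations. Khisti, Hern, and Narayanan \cite{khisti} proved that feedback can help to compute a modulo sum over a two-user erasure channel.

Large feedback gains are known when one transmitter sends independent messages to many receivers \cite{wang,gatzianas,kannan}. The bound without feedback then relies on the receivers being unable to communicate. In a consensus network they can pool their packets and can report losses over the data links, so that argument does not apply. The difficulty that remains is double counting. It motivates approximate sketches in sensor networks \cite{nath}, and Chen \emph{et al.} \cite{chen} proved related communication lower bounds for sums under adversarial node crashes. To our knowledge, the value of acknowledgments for averaging under independent packet losses has not been determined.

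This paper makes the following contributions, where ``gain'' is the ratio of the best rates with and without feedback.

\begin{itemize}[leftmargin=*]
\item For certified algorithms and packets of $n^{o(1)}$ bits, the largest gain from error-free acknowledgments is $n^{1-o(1)}$ (Theorem~\ref{thm:main}). The proof rests on a converse for networks that become acyclic, with small depth, when one node is removed (Theorem~\ref{thm:certified}).

\item For algorithms that may err with vanishing probability, and the same packet lengths, the largest gain is at least $n^{1/2-o(1)}$ (Theorems~\ref{thm:general} and~\ref{thm:main}). We do not determine the exponent in this case.

\item On every network and for every packet length, the gain is at most twice the maximum out-degree. With acknowledgments flipped independently with probability $\eta\in(0,1/2]$, it is at most $1/\eta$ (Proposition~\ref{prop:limits}).
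\end{itemize}

Section~\ref{sec:background} gives the model and the standard tools. Section~\ref{sec:algorithm} presents the network and the feedback algorithm. Section~\ref{sec:analysis} contains the converse bounds and the main result, which Section~\ref{sec:evaluation} evaluates. Section~\ref{sec:conclusions} concludes. The two converses are proved in the appendices.

\section{Background}\label{sec:background}

\subsection{Notation}
We write $\log$ for the base-2 logarithm. Entropy $H$ and mutual information $I$ are in bits, and $h_2$ is the binary entropy function. A binary vector is identified with its support. The divergence between Bernoulli laws of means $a$ and $b$, in nats, is $\kl(a\|b)$. Taylor's theorem in $a$, and the inequality $\ln y\le y-1$, give
\begin{equation}\label{eq:kl}
\frac{(a-b)^2}{2\max\{a,b\}}\le \kl(a\|b)\le\frac{(a-b)^2}{b(1-b)},\qquad 0<b<1.
\end{equation}

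\subsection{Graph Theory}
The network is a strongly connected digraph $\set G=(\set V,\set E)$ with $n\ge2$ nodes, $m$ links, and maximum out-degree $\Delta$. The link from $v_j$ to $v_l$ is $\varepsilon_{lj}$. We use Edmonds' theorem \cite{edmonds}: if at least $K$ arcs leave every nonempty proper node set of a directed multigraph, then for any root there are $K$ arc-disjoint spanning trees directed away from it. By reversing arcs, there are also $K$ such trees directed toward it.

\subsection{Problem Setup}
Node $v_j$ holds an input $x_j\in[0,1)$, and all nodes want $\overline x=\frac1n\sum_jx_j$. In each slot $k=1,\dots,T$, every node broadcasts one packet of $B\geq 1$ bits. Link $\varepsilon_{lj}$ delivers it if $\alpha_{lj}[k]=1$ and erases it otherwise. The variables $\alpha_{lj}[k]$ form the \emph{loss pattern}. They are independent, with means $s_{lj}\in(0,1]$. A receiver knows the sender and the slot of each delivered packet.

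At the end of slot $k$, node $v_j$ obtains one bit $f_{lj}[k]$ for each outgoing link. This bit is $\alpha_{lj}[k]$, flipped independently with probability $\eta\in[0,1/2]$. It only reports reception, and the receiver cannot choose it. The case $\eta=0$ is the feedback model of \cite{source}, without soft combining of failed packets. For $\eta=1/2$ the bits are pure noise, which is the same as having no feedback.

An algorithm may depend on the whole network and on $T$, and may use a random seed known to all nodes. Each packet is an arbitrary measurable function of its sender's input, the seed, and everything the sender has observed in earlier slots. After slot $T$, node $v_j$ outputs an estimate $z_j$ or abstains.

\begin{defn}\label{def:rate}
A rate $R\geq 0$ is \emph{achievable} if there are algorithms, one for each $T$, such that for independent uniform inputs
\[
\PP\big(\text{every node outputs an estimate with } |z_j-\overline x|\le2^{-RT}\big)\to1 .
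\]
It is achievable by \emph{certified} algorithms if, in addition, every estimate that is output satisfies $|z_j-\overline x|\le2^{-RT}$, for all inputs, all seeds, and all realizations of $(\alpha,f)$ of positive probability. The suprema of these rates are $C(\eta)$ and $\Cc(\eta)$, respectively.
\end{defn}

Thus $\Cc(\eta)\le C(\eta)$, and rate $R$ means that accuracy $\epsilon$ takes about $\log(1/\epsilon)/R$ slots. Throughout, we put
\[
\Lambda\triangleq8(B+\log n).
\]

\begin{rem}
Certification is the guarantee sought from distributed stopping rules \cite{manitara}: a node that stops knows that its estimate is accurate. The quantity $C(\eta)$ also bounds the almost-sure convergence exponent of every asymptotic consensus algorithm with $B$-bit packets, since such an algorithm can be stopped at time $T$.
\end{rem}

\subsection{Erasure Codes and an Information Bound}\label{sec:tools}
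On a link with success probability $s$, any rate below $sB$ can be carried by a code that never decodes wrongly and that declares failure with exponentially small probability. Indeed, a random binary generator matrix has full rank on the received coordinates, except with exponentially small probability.

The next lemma is a version of \cite[Lemma~1]{xu}.

\begin{lem}\label{lem:fano}
Let $x$ be uniform on $[0,1)$ and independent of $\Gamma$. If a function of $(\Gamma,Y)$ is within $\epsilon\le1/2$ of $x$ with probability at least $1-\delta$, then $I(x;Y\mid\Gamma)\ge(1-\delta)\log\frac1{2\epsilon}-1$.
\end{lem}
\begin{proof}
If $x$ were independent of $(\Gamma,Y)$, the event would have probability at most $2\epsilon$. Apply the data processing inequality for divergence to its indicator.
\end{proof}

Given all inputs but $x_i$, an estimate of $\overline x$ within $2^{-RT}$ determines $x_i$ within $n2^{-RT}$. In this situation Lemma~\ref{lem:fano} gives the lower bound $RT-o(T)$.

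\section{Average Consensus via ACK/NACK Feedback}\label{sec:algorithm}

\subsection{The Funnel Network}
For integers $d,h\ge2$, the \emph{funnel} $\set F(d,h)$ has layers $\set L_0,\dots,\set L_h$ with $|\set L_a|=d^a$. The single node $v_0$ of $\set L_0$ is the \emph{hub}. Every node of $\set L_{a+1}$ has a link to every node of $\set L_a$, with success probability $d^{-a}$. The hub has a lossless link to every other node. We have $d^h<n<2d^h$.

A packet sent toward the hub reaches one node of the next layer on average, and that node is not known in advance. With acknowledgments, a sender can leave its mass with whichever nodes happen to hear it.

\subsection{The Parity Handoff Algorithm}
Fix a precision $L$, and put $\ell=L+\lceil\log n\rceil$ and $\tau=3\lceil\log n\rceil$. Node $v_j$ keeps a mass $w_j$ modulo $2^\ell$, initially $\lfloor2^Lx_j\rfloor$. Each node other than the hub has a fixed \emph{parent} in the next lower layer. The layers $\set L_h,\dots,\set L_1$ execute Algorithm~\ref{alg:handoff} one after another, the nodes of a layer in parallel. Only one bit of each packet is used.

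\begin{algorithm}[ht]
\caption{Parity handoff at node $v_j$}\label{alg:handoff}
\For{$b=0,1,\dots,\ell-1$}{
 \For{$\tau$ consecutive slots}{
  \textbf{Broadcast} the binary digit $c$ of weight $2^b$ in the current $w_j$\;
  \textbf{Each node that receives it} adds $c2^b$ to its own mass\;
  \textbf{Count} the \ack{}s, say $N$, and set $w_j\gets w_j-Nc2^b \pmod{2^\ell}$\;}}
\textbf{Abort} if $w_j$ has more than $\ell/n^2$ nonzero digits\;
\textbf{Send} to the parent, by an erasure code of $\ell$ slots, the residual $w_j$, or an abort symbol if $v_j$ has aborted\;
\end{algorithm}

A parent adds each decoded residual to its mass. It aborts if decoding fails or yields the abort symbol. At the end, the hub broadcasts an abort flag and its mass $w_0$. If the flag is clear, all nodes output $2^{-L}w_0/n$; otherwise they abstain. The retransmission limit, and the rule that undelivered mass remains with the sender, follow \cite{source}.

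\begin{prop}\label{prop:handoff}
On $\set F(d,h)$, for every $B\ge1$, we have $\Cc(0)\ge1/(5h\log n)$.
\end{prop}
\begin{proof}
Lines 3--5 preserve the total mass modulo $2^\ell$. Every abort propagates to the hub. So if the hub does not abort, all residuals were delivered and $w_0\equiv\sum_j\lfloor2^Lx_j\rfloor$. This sum is less than $2^\ell$, so the two are equal, and the output is within $2^{-L}$ of $\overline x$. The algorithm is therefore certified.

Line 5 never changes digits below $b$. If $c=1$, it clears digit $b$ exactly when $N$ is odd, and a cleared digit stays cleared. Hence digit $b$ of the residual is nonzero only if all $\tau$ of its counts were even. With $K$ nodes in the next layer, a count is even with probability
\[
\tfrac12\big(1+(1-2/K)^K\big)\le\tfrac12(1+e^{-2})<0.57 .
\]
The counts are independent and $0.57^\tau<n^{-2}$. By Hoeffding's inequality, the residual is too dense with probability exponentially small in $\ell$.

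The number of sparse residuals is at most $2^{\ell h_2(1/n^2)}\le2^{2\ell/n}$, because $h_2(y)\le2\sqrt y$. The link to the parent succeeds with probability at least $d^{1-h}>2/n$. Hence $\ell$ slots suffice for the erasure code. The total time is $(h(\tau+1)+1)\ell+1$, and $h(\tau+1)+1<5h\log n$ since $n\ge7$ and $h\geq 2$.
\end{proof}

\begin{rem}
The abort probability is exponentially small for every input. Repeating the algorithm with doubling horizons, and keeping the latest estimate, gives almost-sure geometric convergence to the exact average by the Borel--Cantelli lemma. This costs a constant factor in the rate.
\end{rem}

\subsection{Example of Parity Handoff}
Let $\ell=3$ and $w_j=5=(101)_2$. The lowest digit is first heard by two nodes, which leaves $w_j=3$, and then by one, which leaves $w_j=2$. The middle digit is heard by three nodes, which leaves $2-6\equiv4$. The top digit is heard by one node, which leaves $0$. The receivers have added $2+1+6+4=13\equiv5\pmod 8$. No receiver needs to know who else heard a packet.

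\section{Convergence Rate Analysis}\label{sec:analysis}

\subsection{Limits on the Gain from Feedback}

\begin{prop}\label{prop:limits}
For every network and every $B$:
\begin{enumerate}[label=(\roman*)]
\item $C(0)\le2\Delta\,\Cc(1/2)$, and $\Cc(1/2)>0$;
\item for $0<\eta\le1/2$, $C(\eta)\le C(1/2)/\eta$ and $\Cc(\eta)\le\Cc(1/2)/\eta$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) We combine the usual cut-set and tree-packing arguments; see \cite{xu,zhousun}. Let $\phi>0$ be the minimum, over nonempty proper sets $\Omega\subset\set V$, of the sum of $s_{lj}$ over the links leaving $\Omega$. Take a minimizing $\Omega$ and $v_i\in\Omega$. Condition on the seed, the loss pattern, and all inputs but $x_i$. The outputs outside $\Omega$ are then determined by the packets delivered across the cut, whose conditional entropy is at most $B\phi T$. By Lemma~\ref{lem:fano}, $C(0)\le B\phi$.

Now fix a small $u>0$ and replace each link by $\lfloor s_{lj}/u\rfloor$ parallel arcs. Edmonds' theorem applies with $K=\lfloor\phi/u\rfloor-m$. In a frame of $N$ slots, each node devotes $\lfloor N/\Delta\rfloor$ slots to each outgoing link. With erasure coding, every arc then carries a word of $b=\lfloor(1-u)uBN/\Delta\rfloor$ bits per frame.

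Split the leading digits of each input into $KF$ blocks of $b-\lceil\log n\rceil-1$ bits. Each inward tree sums $F$ of the blocks, pipelined over $F+n$ frames. The outward trees distribute the sums in another $F+n$ frames. The spare bit in each word is an abort flag. A node that has failed to decode, or has seen the flag, sets it and abstains. This algorithm is certified and uses no feedback. Letting $N\to\infty$, then $F\to\infty$, then $u\to0$ gives $\Cc(1/2)\ge B\phi/(2\Delta)$.

(ii) Let $k=\lceil(1-\eta)/\eta\rceil\le1/\eta$. On a link with success probability $s$, Bayes' rule gives, for either value of $f$,
\[
s^{(f)}\triangleq\PP(\alpha=1\mid f)\le\frac{ks}{ks+1-s}\le1-(1-s)^k\triangleq s' .
\]
The second inequality follows from $(1-s)^{k-1}\le1/(1+(k-1)s)$.

We simulate each slot by $k$ slots without feedback. For each link and simulated slot, the seed supplies a bit $f$ with the correct marginal law, and a mask that equals one with conditional probability $s^{(f)}/s'$. The sender repeats its packet $k$ times and uses $f$ as its feedback. The receiver uses the packet exactly when some copy arrives and the mask is one. The simulated pairs $(\alpha,f)$ have the original joint law and support. So accuracy and certification are both preserved.
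\end{proof}

\subsection{Resampled Loss Patterns}
Without feedback, a node's packets are determined by its input, the seed, and what it receives. We will replace each receiver's loss pattern by another that produces the same relevant packets. The next lemma chooses the replacements so that they mostly lie in one common sparse set.

Changing the joint law of channels while keeping their marginals is an idea of Sato \cite{sato}. The coordinatewise coupling follows Marton \cite{marton}. The conclusion resembles the covering of a spread family by a random set \cite{alwz,fknp}.

\begin{lem}[Resampling]\label{lem:resample}
Let $A_r=(A_{r,t})_{t=1}^N$, $r=1,\dots,K$, where all $A_{r,t}$ are independent Bernoulli variables with means $s_{r,t}\le s_t$, and $s_t>0$. Let $G$ be a random variable with $I(A_1,\dots,A_K;G)\le\kappa$. On an extension of the probability space there are binary vectors $U,\tilde A_1,\dots,\tilde A_K$ such that:
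\begin{enumerate}[label=(\alph*)]
\item $U$ is independent of $G$, the $\tilde A_r$ are conditionally independent given $(G,U)$, and $(G,\tilde A_r)$ has the law of $(G,A_r)$ for each $r$;
\item $\EE\big|\bigcup_r\tilde A_r\big|\le2\sum_ts_t+6\kappa$;
\item if $s_{r,t}=s_t=s\le1/2$ for all $r,t$, then for each $\gamma\in(0,1/2]$ there is a conditional law $Q$ with
\[
\sum_r\EE\log\frac{\PP(\tilde A_r\mid G,U)}{Q(\tilde A_r\mid U)}\le8\kappa\ln\frac2\gamma+3\gamma KN .
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $U$ be independent of everything else, with independent entries of means $\theta_t=\min\{1,2s_t\}$. For each $r$, generate $\tilde A_r$ one coordinate at a time, using fresh randomness. Let $\beta=\beta_{r,t}$ be the conditional probability that $A_{r,t}=1$ given $G$ and the earlier coordinates of $A_r$, evaluated at the earlier coordinates of $\tilde A_r$.
\begin{itemize}
\item If $\beta\le\theta_t$, let $\tilde A_{r,t}$ be $U_t$ times a Bernoulli variable of mean $\beta/\theta_t$.
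\item If $\beta>\theta_t$, let $\tilde A_{r,t}$ be Bernoulli of mean $\beta$, regardless of $U_t$.
\end{itemize}
The bit $U_t$ is independent of $G$ and of the earlier coordinates. So the conditional mean of $\tilde A_{r,t}$ is $\beta$ in both cases, which proves (a). The chain rule and the independence of the $A_r$ now give
\begin{equation}\label{eq:budget}
\sum_{r,t}\EE\kl(\beta_{r,t}\|s_{r,t})=\ln2\sum_rI(A_r;G)\le\kappa\ln2 .
\end{equation}

A one outside $U$ arises only in the second case. There $\beta>2s_{r,t}$, so \eqref{eq:kl} gives $\beta\le8\kl(\beta\|s_{r,t})$. By \eqref{eq:budget}, the expected number of such ones is at most $8\kappa\ln2\le6\kappa$. This proves (b).

For (c), let $Q(\cdot\mid U)$ have independent entries, of mean $1/2$ on $U$ and $\gamma$ off $U$. We bound the contribution of coordinate $(r,t)$ in nats, averaged over $U_t$. If $\beta\le2s$, then by \eqref{eq:kl} it is at most
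\[
2s\kl\Big(\frac\beta{2s}\Big\|\frac12\Big)+\kl(0\|\gamma)\le\frac{2(\beta-s)^2}{s}+2\gamma\le8\kl(\beta\|s)+2\gamma .
\]
If $\beta>2s$, it is at most
\[
2s\ln2+\beta\ln\frac1\gamma+2\gamma\le\beta\ln\frac2\gamma+2\gamma\le8\kl(\beta\|s)\ln\frac2\gamma+2\gamma .
\]
Since $\ln(2/\gamma)>1$, the last bound holds in both cases. Sum it using \eqref{eq:budget}, and divide by $\ln2$.
\end{proof}

\subsection{Converse Bounds without Feedback}
In the following two bounds, a sender's many outgoing links count for little more than its best one.

\begin{thm}[Certified algorithms]\label{thm:certified}
Suppose that $\set V\setminus\{v_0\}$ is partitioned into nonempty layers $\set L_1,\dots,\set L_h$, and that every link not incident to $v_0$ goes to a layer of strictly lower index. Let $\sigma=\sum_{j\ne0}\max_ls_{lj}$. Then
\[
\Cc(1/2)\le\frac{4B(1+\sigma)\Lambda^{h-1}}{|\set L_h|}.
\]
\end{thm}

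Appendix~\ref{app:certified} contains the proof. Starting from the packets delivered to $v_0$, we use Lemma~\ref{lem:resample} to build, one layer at a time, a short list of packets that explains the output of $v_0$. Certification forces this list to determine each input in $\set L_h$ separately, so the list cannot be short unless the rate is low.

\begin{thm}[All algorithms]\label{thm:general}
Let $\set S$ be a set of $M\ge2$ nodes with no links between them and with $K$ out-neighbors in total. Suppose that every link leaving $\set S$ has success probability at most $s\le1/2$. Then, whatever the rest of the network,
\[
C(1/2)\le B\Big(2s+11(B+\log M)\frac KM\Big).
\]
\end{thm}

The proof is in Appendix~\ref{app:general}. It must also control the information about the inputs that resampling introduces, which is the purpose of Lemma~\ref{lem:resample}(c).

\subsection{Main Result}
Let $g^\circ(n,B)$ be the supremum of $\Cc(0)/\Cc(1/2)$ over all networks with at most $n$ nodes and $B$-bit packets. Define $g(n,B)$ likewise from $C(0)/C(1/2)$.

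\begin{thm}\label{thm:main}
On the funnel $\set F(d,h)$, for every $B\ge1$,
\begin{equation}\label{eq:funnel}
\Cc(0)\ge\frac1{5h\log n},\qquad\frac B{2d^{h-1}}\le\Cc(1/2)\le\frac{5hB\Lambda^{h-1}}{d^{h-1}} ,
\end{equation}
and $C(1/2)\le2B\Lambda/d$ when $h=2$. Consequently, if $B=n^{o(1)}$ as $n\to\infty$, then
\[
g^\circ(n,B)=n^{1-o(1)}\qquad\text{and}\qquad n^{1/2-o(1)}\le g(n,B)\le2n .
\]
\end{thm}
\begin{proof}
The first bound is Proposition~\ref{prop:handoff}. Without feedback, let the layers in turn send their partial sums to fixed parents by erasure codes, with abort flags as before, and let the hub broadcast the result. Asymptotically this takes $(1+\sum_{a=0}^{h-1}d^a)/B\le2d^{h-1}/B$ slots per bit, which gives the second bound.

On the funnel, $\sigma=hd$ and $4(1+hd)\le5hd$. So the third bound follows from Theorem~\ref{thm:certified}. For $h=2$, apply Theorem~\ref{thm:general} with $\set S=\set L_2$, $M=d^2$, $K=d$, and $s=1/d$.

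Proposition~\ref{prop:limits}(i) gives $g^\circ,g\le2n$. For the lower bounds, fix $h$ and take $d=\lfloor(n/2)^{1/h}\rfloor$, so that the funnel has at most $n$ nodes. Since $B$ and $\Lambda$ are $n^{o(1)}$, \eqref{eq:funnel} gives $g^\circ\ge n^{1-1/h-o(1)}$. This holds for every fixed $h$, so $g^\circ=n^{1-o(1)}$. Taking $h=2$ and using $C(0)\ge\Cc(0)$ gives the bound on $g$.
\end{proof}

\section{Evaluation of the Bounds}\label{sec:evaluation}

Table~\ref{tab:funnel} gives the optimal number of slots per bit of accuracy on the funnel, for fixed $h$ and $B=O(\log n)$. The first row follows from Proposition~\ref{prop:handoff} and the bound $C(0)\le B$, which is Lemma~\ref{lem:fano} applied to the packets of one node. The other rows follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:limits}(ii).

\begin{table}[ht]\centering
\begin{tabular}{@{}lcc@{}}\toprule
Feedback & Certified algorithms, $h\ge2$ & All algorithms, $h=2$\\\midrule
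Error-free & $1$ & $1$\\
Flipped with fixed probability $\eta>0$ & $n^{1-1/h}$ & $n^{1/2}$\\
None & $n^{1-1/h}$ & $n^{1/2}$\\\bottomrule
\end{tabular}
\caption{Optimal slots per bit of accuracy on $\set F(d,h)$, up to polylogarithmic factors in $n$.}\label{tab:funnel}
\end{table}

The hub receives $d$ packets per slot, so collecting the $d^h$ outer inputs separately would take at least $d^{h-1}/B$ slots per bit. In the last two rows, computing only their average saves at most a polylogarithmic factor over this. Those rows are attained by fixed routes, which ignore all overheard packets. The table also shows that the error-free feedback assumed in \cite{source} cannot in general be replaced by feedback with a small fixed flip probability at constant cost.

\section{Conclusions and Future Directions}\label{sec:conclusions}

\subsection{Conclusions}
Acknowledgments are not needed to reach the exact average, but on some networks no algorithm without them comes close to the speed they allow. With packets of $n^{o(1)}$ bits, the largest gain from error-free \acknack{} feedback is $n^{1-o(1)}$ for certified algorithms, and at least $n^{1/2-o(1)}$ for unrestricted ones. These are worst-case gains, obtained in the high-accuracy limit on networks where senders have many weak links.

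\subsection{Future Directions}
The main open question is whether $g(n,B)$ is also $n^{1-o(1)}$. Our proof of Theorem~\ref{thm:certified} uses correctness on very unlikely loss patterns, and does not answer it. It would also be useful to determine the gain for packets of polynomial length, and for acknowledgments that can be lost but are never falsely generated.

\appendix

\section{Proof of Theorem~\ref{thm:certified}}\label{app:certified}

Let $R>0$ be achievable by certified algorithms without feedback, and call $v_0$ the hub. Consider the seed, the inputs outside $\set L_h$, and the loss patterns on the links incident to the hub. With probability tending to one, their values are such that the hub receives at most $2\sigma T$ packets and outputs an estimate with conditional probability at least $1/2$. For large $T$, fix such values.

What remains random is the vector $x$ of inputs in $\set L_h$, and the patterns $A^{(1)},\dots,A^{(h-1)}$. Here $A^{(a)}$ governs the links from higher layers into $\set L_a$. These variables are independent. A pattern is \emph{admissible} if it has positive probability.

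\subsection{Runs and Witnesses}
A \emph{position} is a pair consisting of a node other than the hub and a slot. Let $J_1$ be the fixed set of positions delivered to the hub, and let $\Pi$ be the packets at these positions. The hub's packets and its output are functions of $\Pi$.

For a possible value $\pi$, a \emph{$\pi$-run} is an execution of the other nodes, with any $x$ and any patterns, in which the hub's packets are set to those it would send on receiving $\pi$. The true execution is a $\Pi$-run. Conversely, if a $\pi$-run produces $\pi$ at the positions $J_1$, then induction on the slots shows that it is a genuine execution.

A \emph{witness} is a set of positions $J\supseteq J_1$ with a packet listed for each position. Let $\pi$ be its list on $J_1$. The witness is \emph{$a$-forcing} if there are admissible values of $A^{(1)},\dots,A^{(a-1)}$ with the following property:
\begin{quote}
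In every $\pi$-run that uses these patterns, if the nodes of $\set L_a\cup\dots\cup\set L_h$ send their listed packets, then so do the nodes of the lower layers.
\end{quote}

\subsection{Construction of Short Witnesses}
We construct random witnesses $Z_1,\dots,Z_h$ that list packets of the true execution, such that $Z_a$ is almost surely $a$-forcing and
\begin{equation}\label{eq:witness}
H(Z_a)\le D_a\triangleq2B(1+\sigma)T\Lambda^{a-1}.
\end{equation}
Take $Z_1=(J_1,\Pi)$. It is trivially $1$-forcing and satisfies \eqref{eq:witness}.

Given $Z_a$ with $a<h$, put
\[
G=\big(x,A^{(a+1)},\dots,A^{(h-1)},Z_a\big).
\]
Since $Z_a$ contains $\Pi$, and links lead only to lower layers, $G$ determines the array $X$ of all true packets of the layers above $a$. Since $A^{(a)}$ is independent of the other entries of $G$ taken without $Z_a$, we have $I(A^{(a)};G)\le H(Z_a)\le D_a$.

Write $A^{(a)}=(A_r)_{v_r\in\set L_a}$, where $A_r$ is the set of positions in higher layers that are delivered to $v_r$. Apply Lemma~\ref{lem:resample}, taking $s_t=\max_ls_{lj}$ for a position $t$ of node $v_j$. Let $J'=\bigcup_r\tilde A_r$. Define $Z_{a+1}$ by adding to $Z_a$ the positions $J'$ and the packets of $X$ at them.

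\emph{Forcing.} Consider the statement that $v_r$, when given the hub's packets for $\Pi$ and the packets of $X$ at $A_r$, sends the packets listed for it in $Z_a$. This statement depends only on $(G,A_r)$ and holds almost surely. By Lemma~\ref{lem:resample}(a), it holds almost surely with $\tilde A_r$ in place of $A_r$, for every $r$. Each $\tilde A_r$ is almost surely admissible. Since the $A_r$ are independent, the tuple $(\tilde A_r)_r$ is an admissible value of $A^{(a)}$.

Use this tuple together with the patterns that make $Z_a$ forcing. Suppose that the layers above $a$ send the packets listed in $Z_{a+1}$. Each $v_r\in\set L_a$ hears from them only at $\tilde A_r\subseteq J'$, where they agree with $X$. So it sends the packets listed in $Z_a$, and then so do the lower layers. No position of layers $1,\dots,a$ was added. Hence $Z_{a+1}$ is $(a+1)$-forcing.

\emph{Entropy.} Lemma~\ref{lem:resample}(b) gives $\EE|J'|\le2\sigma T+6D_a\le7D_a$. Comparing the law of $J'$ with the law that includes each position independently with probability $1/n$ gives
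\[
H(J')\le\EE|J'|\log n+(n-1)T\log\frac n{n-1}\le\EE|J'|\log n+2T .
\]
Given $J'$, the new packets have entropy at most $B\,\EE|J'|$. Since $2T\le D_a$ and $B+\log n\ge2$,
\[
H(Z_{a+1})\le2D_a+7(B+\log n)D_a\le\Lambda D_a .
\]
This completes the construction.

\subsection{The Last Witness Determines Each Input}
Let $z$ be a value of $Z_h$ of positive probability. Suppose that the hub outputs an estimate $\zeta$ on the list $\pi$ of $z$. A node $v_i\in\set L_h$ hears only the hub. Let $\set X_i(z)$ be the set of inputs for which it sends its listed packets in a $\pi$-run. On the event $Z_h=z$ we have $x\in\prod_i\set X_i(z)$, so these sets are nonempty.

Take any $x'\in\prod_i\set X_i(z)$. As $z$ is $h$-forcing, some $\pi$-run with inputs $x'$ and admissible patterns produces $\pi$. This is a genuine execution in which the hub outputs $\zeta$. By certification, the network average for $x'$ is within $2^{-RT}$ of $\zeta$.

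Varying one coordinate of $x'$ shows that each $\set X_i(z)$ has diameter at most $2n2^{-RT}$. Therefore
\[
\PP(Z_h=z)\le\big(2n2^{-RT}\big)^{|\set L_h|}.
\]
Such values $z$ have total probability at least $1/2$. For large $T$ it follows that
\[
\tfrac12|\set L_h|\big(RT-\log(2n)\big)\le H(Z_h)\le2B(1+\sigma)T\Lambda^{h-1}.
\]
Divide by $T$ and let $T\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $R>0$ be achievable without feedback, and let $\set R$ be the set of out-neighbors of $\set S$. We may assume that all links from $\set S$ to $\set R$ exist and have success probability $s$. Indeed, the receivers can use the seed to discard packets and so reproduce the original network.

Let $A_{ir}\in\{0,1\}^T$ be the pattern from $v_i\in\set S$ to $v_r\in\set R$. Put $A_r=(A_{ir})_i$ and $A=(A_r)_r$. Let $\Gamma$ consist of all inputs, the seed, and the patterns of all other links. Let $\Pi=\Pi(\Gamma,A)$ be all packets sent by $\set R$, so that $H(\Pi)\le KBT$. Put $G=(\Gamma,\Pi)$.

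\subsection{Product Structure}
Given $g=(\Gamma,\pi)$, compute the packets of all nodes outside $\set R$ as if $\set R$ sent $\pi$. Let $\set A_r(g)$ be the set of values of $A_r$ for which $v_r$, hearing these packets and $\pi$, sends its own part of $\pi$. By induction on the slots, $\Pi(\Gamma,a)=\pi$ if and only if $a_r\in\set A_r(g)$ for all $r$. This is the rectangle property of communication protocols \cite{kn}. Since the $A_r$ are independent of each other and of $\Gamma$,
\begin{equation}\label{eq:product}
\PP(\Pi=\pi\mid\Gamma)\prod_r\PP(A_r=a_r\mid G=g)=\PP(A=a)\qquad\text{whenever }\Pi(\Gamma,a)=\pi .
\end{equation}

\subsection{Resampling the Links of One Sender}
The $M$ arrays $(A_{ir})_r$ are independent of each other and of $\Gamma$. So their mutual informations with $G$ sum to at most $H(\Pi)$. Fix $v_i\in\set S$ with
\[
I\big((A_{ir})_r;G\big)\le\kappa\triangleq KBT/M .
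\]
Apply Lemma~\ref{lem:resample} to $(A_{ir})_r$, with $N=T$ and $\gamma=1/M$, to obtain $U$, $(\tilde A_{ir})_r$, and $Q$. Independently for each $r$, complete $\tilde A_{ir}$ to $\tilde A_r$ using the conditional law of $A_r$ given $G$ and $A_{ir}=\tilde A_{ir}$. Then $(G,\tilde A_r)$ has the law of $(G,A_r)$. Hence $\tilde A_r\in\set A_r(G)$ for all $r$, and
\begin{equation}\label{eq:same}
\Pi(\Gamma,\tilde A)=\Pi\quad\text{almost surely.}
\end{equation}

Write $g=(\Gamma,\Pi(\Gamma,a))$. By the construction and \eqref{eq:product},
\[
\PP(U=u,\tilde A=a\mid\Gamma)=\PP(U=u)\,\PP(A=a)\prod_r\frac{\PP(\tilde A_{ir}=a_{ir}\mid G=g,U=u)}{\PP(A_{ir}=a_{ir}\mid G=g)} .
\]
Compare this with
\[
Q^*(u,a)=\PP(U=u)\,\PP(A=a)\prod_r\frac{Q(a_{ir}\mid u)}{\PP(A_{ir}=a_{ir})},
\]
which is a probability law that does not depend on $\Gamma$. The expected divergence from any such law bounds the mutual information. By parts (a) and (c) of Lemma~\ref{lem:resample},
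\begin{equation}\label{eq:leak}
I(\Gamma;U,\tilde A)\le\sum_r\EE\log\frac{\PP(\tilde A_{ir}\mid G,U)}{Q(\tilde A_{ir}\mid U)}-\sum_rI(A_{ir};G)\le\big(8\ln(2M)+3\big)\kappa .
\end{equation}

\subsection{The Rate Bound}
Let $\Gamma'$ be $\Gamma$ without $x_i$. Let $Y$ be the packets that $v_i$ sends, in the execution $(\Gamma,\tilde A)$, during the slots $\bigcup_r\tilde A_{ir}$. No other packet of $v_i$ is received in that execution. So by \eqref{eq:same}, $\Pi$ is a function of $(\Gamma',\tilde A,Y)$. By \eqref{eq:leak} and Lemma~\ref{lem:resample}(b),
\begin{align*}
I(x_i;\Pi\mid\Gamma')&\le I(\Gamma;\tilde A)+H(Y\mid\tilde A)\\
&\le\big(8\ln(2M)+3\big)\kappa+B(2sT+6\kappa)\\
&\le2sBT+11(B+\log M)\kappa .
\end{align*}
No node outside $\set R$ hears $\set S$. So in the true execution, the output of any node of $\set S\setminus\{v_i\}$ is a function of $(\Gamma',\Pi)$. Lemma~\ref{lem:fano} then gives $I(x_i;\Pi\mid\Gamma')\ge RT-o(T)$. Divide by $T$ and let $T\to\infty$. \qed

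\begin{thebibliography}{99}\small

\bibitem{kempe} D. Kempe, A. Dobra, and J. Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. IEEE FOCS}, 2003.

\bibitem{runningsums} C. N. Hadjicostis, N. H. Vaidya, and A. D. Dom\'inguez-Garc\'ia, ``Robust distributed average consensus via exchange of running sums,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.

\bibitem{source} E. Makridis, C. N. Hadjicostis, and T. Charalambous, ``Exact average consensus over unreliable directed networks with HARQ feedback: Almost-sure convergence and rate characterization,'' arXiv:2209.14699.

\bibitem{gerencser} B. Gerencs\'er and L. Gerencs\'er, ``Tight bounds on the convergence rate of generalized ratio consensus algorithms,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.

\bibitem{ayaso} O. Ayaso, D. Shah, and M. A. Dahleh, ``Information theoretic bounds for distributed computation over networks of point-to-point channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.

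\bibitem{xu} A. Xu and M. Raginsky, ``Information-theoretic lower bounds for distributed function computation,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017; arXiv:1509.00514.

\bibitem{zhousun} Y. Zhou and H. Sun, ``On the computation rate of All-Reduce,'' arXiv:2602.22482, 2026.

\bibitem{dana} A. F. Dana, R. Gowaikar, R. Palanki, B. Hassibi, and M. Effros, ``Capacity of wireless erasure networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.

\bibitem{khisti} A. Khisti, B. Hern, and K. Narayanan, ``On modulo-sum computation over an erasure multiple access channel,'' arXiv:1206.3138.

\bibitem{wang} C.-C. Wang, ``Capacity of 1-to-$K$ broadcast packet erasure channels with channel output feedback,'' arXiv:1010.2436.

\bibitem{gatzianas} M. Gatzianas, L. Georgiadis, and L. Tassiulas, ``Multiuser broadcast erasure channel with feedback -- capacity and algorithms,'' arXiv:1009.1254.

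\bibitem{kannan} S. Kannan and P. Viswanath, ``Capacity of multiple unicast in wireless networks: A polymatroidal approach,'' arXiv:1111.4768.

\bibitem{nath} S. Nath, P. B. Gibbons, S. Seshan, and Z. R. Anderson, ``Synopsis diffusion for robust aggregation in sensor networks,'' in \emph{Proc. ACM SenSys}, 2004.

\bibitem{chen} B. Chen, H. Yu, Y. Zhao, and P. B. Gibbons, ``The cost of fault tolerance in multi-party communication complexity,'' \emph{J. ACM}, vol. 61, 2014.

\bibitem{edmonds} J. Edmonds, ``Edge-disjoint branchings,'' in \emph{Combinatorial Algorithms}, R. Rustin, Ed., 1973.

\bibitem{manitara} N. E. Manitara and C. N. Hadjicostis, ``Distributed stopping for average consensus in digraphs,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 5, 2018.

\bibitem{sato} H. Sato, ``An outer bound to the capacity region of broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.

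\bibitem{marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, 1986.

\bibitem{alwz} R. Alweiss, S. Lovett, K. Wu, and J. Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol. 194, 2021.

\bibitem{fknp} K. Frankston, J. Kahn, B. Narayanan, and J. Park, ``Thresholds versus fractional expectation-thresholds,'' \emph{Ann. of Math.}, vol. 194, 2021.

\bibitem{kn} E. Kushilevitz and N. Nisan, \emph{Communication Complexity}. Cambridge University Press, 1997.

\end{thebibliography}

\end{document}
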